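# Pointwise Tracking of the Best Regressor with Polylogarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex classes allow the best least squares regressor to be tracked pointwise with exponentially few labels, with no assumption on the source beyond bounded labels. Accuracy $\epsilon$ outside a region of mass $\alpha$ can be achieved with $\mathrm{poly}(1/\epsilon,\log(1/\alpha))$ labels if and only if two quantities obey such a bound: the star number of the class, and a condition number measuring how the best regressor responds to uniformly small label changes. Every such class also has a passive selective regressor that rejects mass $\mathrm{polylog}(m)/m$ after $m$ examples. For Lipschitz regression in dimension $d\ge2$, strategies based on a low-error set reject mass $\Omega(m^{-1/d})$. We then prove a dichotomy for shape constraints. Inequalities of the form $\pm f(x)\pm f(x')\le c$ are always well conditioned, while every other type of linear inequality can force arbitrarily slow polynomial rates. Finally, we show that fast rejection does not imply label savings, even for one-dimensional linear regression.

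## 1 Introduction

Let $\mathcal F$ be a convex class of regressors, and let $f^*\in\mathcal F$ minimize the risk

$$R(f)=\int (f(x)-y)^2\,dP(x,y)$$

under an unknown source $P$. The conditional mean of $y$ need not belong to $\mathcal F$. El-Yaniv and Wiener [1] showed that a regressor which may abstain can stay within $\epsilon$ of $f^*$ at every point it accepts. Their strategy forms a set of low-error hypotheses that contains $f^*$, and rejects wherever members of this set disagree. They closed by suggesting that, as in classification, the rejected points might be the right ones to query in active learning.

In this paper we determine when that suggestion gives exponential label savings. The classification argument does not carry over. Classifiers that agree on a region have the same loss there, so the region can be forgotten. Regressors agree only approximately, and tiny differences on a heavy region may decide the value of $f^*$ on a light one. It would seem that the heavy region must be learned ever more accurately. We show that all of this influence, including that of sampling noise in a nonparametric class, is controlled by one deterministic condition number.

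Section 3 gives a strategy that queries only where it is still undecided. Its analysis rests on Lemma 3.3, which uses a change of weights to turn sampling error into a uniformly small change of labels. Section 4 proves lower bounds for all learners and obtains our main result, Theorem 4.3: if any learner achieves exponential savings then this strategy does, and this happens exactly when the star number and the condition number are polynomial. Section 5 proves the dichotomy for shape constraints. Section 6 treats linear regression, where it separates selective from active learning and gives a nearly optimal querying distribution for each marginal.

***Related work.*** In classification, fast rejection is equivalent to exponential speedup of disagreement-based active learning in the realizable case [2]. The agnostic equivalence [3] has additional terms proportional to $R(f^*)$. Our bounds have no such terms. The star number characterizes distribution-free exponential speedup in realizable classification [4]. Its real-valued version is due to Foster et al. [5], and the guarantees in [5, 6] assume a correct or nearly correct model. Agnostic active least squares has been studied for excess risk [7, 8], a criterion that allows large errors on light regions. Sup-norm error under misspecification is studied in [9, 10]. The latter uses a two-point design, much like our linear example, to show instability of a Lebesgue constant.

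Our querying scheme follows the outline of disagreement-based and importance-weighted learning [11, 12]. The condition number is a nonlinear relative of the Stewart–Todd bound on weighted projections [13, 14]. To our knowledge the reweighting argument, the characterization and the dichotomy are new.

## 2 Active tracking and other preliminary definitions

To avoid measurability questions the domain $\mathcal X$ is countable. Subsets of $\mathbb R^d$ stand for their rational points. The class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is nonempty, convex and closed under pointwise limits, so all minimizers below exist. The source $P$ is any distribution on $\mathcal X\times[-2,2]$, and $\mu$ is its marginal. The letters $c,C$ denote positive constants that may change between occurrences.

Let $Q$ be a finite measure on $\mathcal X\times[-2,2]$ with marginal $\nu$ and risk $R_Q(f)\triangleq\int(f(x)-y)^2dQ$. The *residual* of $h\in\mathcal F$ is $r(x)\triangleq\int(y-h(x))\,Q(\{x\},dy)$. By convexity, $h$ minimizes $R_Q$ if and only if

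$$\sum_x r(x)(f(x)-h(x))\le0\qquad\text{for all }f\in\mathcal F.\tag{1}$$

In that case, expanding the square gives

$$\int(f-h)^2d\nu\le R_Q(f)-R_Q(h).\tag{2}$$

In particular, all minimizers agree on the support of $\nu$.

An algorithm draws i.i.d. examples from $P$, sees their inputs, and chooses adaptively which labels to query. Its label budget must hold on every run. It is *passive* if it reads all labels. Let $\epsilon,\alpha,\delta\in(0,1]$.

- An *$(\epsilon,\alpha,\delta)$-learner* outputs $\hat f$ such that, for every $P$, with probability at least $1-\delta$,
$$\mu\{|\hat f-f^*|>\epsilon\}\le\alpha.$$
The *label complexity* $\Lambda(\epsilon,\alpha)$ is the least label budget of an $(\epsilon,\alpha,1/10)$-learner, with unlimited unlabeled data.
- An *$(\epsilon,\alpha,\delta)$-tracker* also outputs a selection function $g:\mathcal X\to\{0,1\}$. For every $P$ we require $\mathbf E\,\mu\{g=0\}\le\alpha$. We also require $\epsilon$-pointwise optimality as in [1]: with probability at least $1-\delta$, $|\hat f(x)-f^*(x)|\le\epsilon$ for every $x$ with $g(x)=1$ and every minimizer $f^*$.

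A quantity is called *polynomial* if it is bounded by a polynomial in $1/\epsilon$, $\log(2/\alpha)$ and $\log(2/\delta)$ that depends only on $\mathcal F$.

**Definition 2.1 (star number [5]).** *An $\epsilon$-star of size $n$ consists of points $x_1,\dots,x_n$, not necessarily distinct, and $f_0,\dots,f_n\in\mathcal F$ such that for each $i\ge1$,*

$$|f_i(x_i)-f_0(x_i)|\ge\epsilon,\qquad\sum_{j\ne i}(f_i(x_j)-f_0(x_j))^2\le\epsilon^2.$$

*The star number $s(\epsilon)$ is the supremum of these sizes. We write $\bar s\triangleq s+1$.*

Let $\Pi_\mu u$ denote a minimizer of $\int(f-u)^2d\mu$ over $\mathcal F$.

**Definition 2.2 (condition number).** *Let $\kappa(\epsilon,\alpha)$ be the supremum of $1/\|u-u'\|_\infty$ over all distributions $\mu$ and all $u,u':\mathcal X\to[-2,2]$ with*

$$\mu\{|\Pi_\mu u-\Pi_\mu u'|>\epsilon\}>\alpha.$$

*If there are none, $\kappa(\epsilon,\alpha)=0$.*

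Projection onto a convex set does not expand $L_2(\mu)$ distances, so

$$\kappa(\epsilon,\alpha)\le 1/(\epsilon\sqrt\alpha).\tag{3}$$

## 3 Tracking by querying the rejected region

In this section $s$ is finite at every scale. We first bound disagreement by the star number, in the manner of [5].

**Lemma 3.1.** *Let $\nu$ be a finite measure, $h\in\mathcal F$ and $D\subseteq\mathcal X$. Suppose each $x\in D$ has an $f_x\in\mathcal F$ with $|f_x(x)-h(x)|\ge\epsilon$ and $\int_D(f_x-h)^2d\nu\le b$. Then $\nu(D)\le4s(\epsilon)b/\epsilon^2$.*

*Proof.* Suppose not, and write $s=s(\epsilon)$. Draw $2s+1$ independent points from $\nu$ conditioned on $D$. For each $i$, the sum $\sum_{j\ne i}(f_{x_i}-h)^2(x_j)$ has mean at most $2sb/\nu(D)\le\epsilon^2/2$. It is therefore at most $\epsilon^2$ with probability at least $1/2$. In some outcome this holds for more than $s$ indices, and these indices form an $\epsilon$-star. $\square$

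For a region $D$ and a sample $S$, define

$$R(f;D)\triangleq\mathbf E\left[(f(x)-y)^2\,\mathbb I(x\in D)\right],$$

and let $\hat R_S(f;D)$ be the corresponding average over $S$. Computing it requires only the labels in $D$.

**Lemma 3.2.** *There are absolute constants $c,C$ for which the following holds. Let $\gamma,\delta\in(0,1]$ and*

$$n=n(\gamma,\delta)\triangleq\left\lceil C\gamma^{-3}\,\bar s(c\gamma)\log\frac{2}{\gamma\delta}\right\rceil.$$

*If $\mu(D)\le2^{-k}$ and $|S|=n2^k$, then with probability at least $1-\delta$ at most $2n$ examples fall in $D$, and*

$$\sup_{f\in\mathcal F}|\hat R_S(f;D)-R(f;D)|\le\gamma2^{-k}.$$

*Proof.* We use the standard uniform convergence bound ([15, Theorem 17.1] with [16, Theorem 1]). For any source, a sample of size at least $C\gamma^{-2}(\mathrm{fat}(c\gamma)\log(2/\gamma)+\log(2/\delta))$ estimates all risks to within $\gamma$, with probability at least $1-\delta$. Here $\mathrm{fat}$ is the fat-shattering dimension of $\mathcal F$.

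Suppose $d$ points are $\gamma$-shattered around $z\in\mathbb R^d$. For every direction $v$, some $f$ has $\langle v,f-z\rangle\ge\gamma\|v\|_1$ on these points. By separation, the restriction of $\mathcal F$ contains $z+[-\gamma,\gamma]^d$, and this cube contains a $\gamma$-star of size $d$. Hence $\mathrm{fat}\le s$.

Let $N$ count the examples in $D$, and let $e\le9$ be their uniform deviation with respect to $P(\cdot\mid D)$. The supremum in the lemma, multiplied by $2^k$, is at most

$$Ne/n+9|N-\mathbf EN|/n.$$

Since $\mathbf EN\le n$, Bernstein's inequality gives $|N-\mathbf EN|\le\gamma n/18$ with probability at least $1-\delta/2$. Then $N\le2n$ and the second term is at most $\gamma/2$. If $N\le\gamma n/18$, so is the first. Otherwise the cited bound, applied conditionally on $N$, gives $e\le\gamma/4$ with probability at least $1-\delta/2$. $\square$

The next lemma is the central step. Suppose the data on a region are changed arbitrarily, but the best regressor barely moves there. Then it barely moves elsewhere, even on much lighter regions.

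**Lemma 3.3 (reweighting).** *Let $Q,Q'$ have total mass at most $M$ each, and agree outside $A\times[-2,2]$. Let $\nu,\nu'$ be their marginals and $h,h'$ their risk minimizers. Suppose that $|h-h'|\le t$ on $A$, where $0<t\le1$ and $2t\,\kappa(\epsilon,\alpha)<1$. Then*

$$\nu\{x\notin A:|h(x)-h'(x)|>\epsilon\}\le6M\alpha/t.$$

*Proof.* Let $r,r'$ be the residuals of $h$ under $Q$ and of $h'$ under $Q'$. Then $|r|\le3\nu$ and $|r'|\le3\nu'$ pointwise. Define weights and labels by

$$w=\begin{cases}3(\nu+\nu')/t&\text{on }A,\\ \nu&\text{off }A,\end{cases}\qquad u=h+\frac rw,\qquad u'=h'+\frac{r'}w,$$

with $u=u'=0$ where $w=0$. The total weight is at most $6M/t$. We may assume it is positive, and normalize $w$ to a distribution $\bar w$.

Since $w(u-h)=r$ and $w(u'-h')=r'$, condition (1) shows that $h=\Pi_{\bar w}u$ and $h'=\Pi_{\bar w}u'$ on the support of $w$. On this support, off $A$, both $u$ and $u'$ equal the conditional mean of $y$. On $A$ we have $|u|,|u'|\le1+t\le2$ and

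$$|u-u'|\le t+3(\nu+\nu')/w=2t.$$

Definition 2.2 now gives $\bar w\{|h-h'|>\epsilon\}\le\alpha$. The claim follows because $w=\nu$ off $A$. $\square$

Given $\epsilon,\alpha,\delta$, set

$$K=\lceil\log_2(2/\alpha)\rceil,\qquad\epsilon_1=\frac{\epsilon}{2K},\qquad\alpha_1=\left(\frac{\alpha\epsilon_1}{72K^2}\right)^2,$$

$$t=\min\left\{\frac\epsilon2,\frac1{3\kappa(\epsilon_1,\alpha_1)}\right\},\qquad\gamma=\frac{t^2}{256\,\bar s(t/2)},\qquad n_0=n\left(\gamma,\frac{\delta}{2K+1}\right).\tag{4}$$

---

**Strategy 1** Querying the rejected region

**Input:** $\mathcal F,\epsilon,\alpha,\delta$

**Output:** A regressor $\hat f\in\mathcal F$

Set $D_0=\mathcal X$. For $k=0,\dots,K$:

1. Draw a fresh batch $S_k$ of $n_02^k$ examples and query those in $D_k$.
2. Set $L_k(f)=\sum_{j<k}\hat R_{S'_j}(f;A_j)+\hat R_{S_k}(f;D_k)$. If $k=K$, return a minimizer $\hat f$ of $L_K$.
3. Set $G_k=\{f\in\mathcal F:L_k(f)\le\min L_k+6\gamma2^{-k}\}$.
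4. Set $D_{k+1}=\{x\in D_k:\exists f,f'\in G_k,\ |f(x)-f'(x)|>t\}$ and $A_k=D_k\setminus D_{k+1}$.
5. Draw a fresh batch $S'_k$ of $n_02^k$ examples and query those in $A_k$.

If a batch would require more than $2n_0$ queries, stop and return any member of $\mathcal F$.

---

The sets $G_k$ need not contain $f^*$. Their slack shrinks geometrically, while the estimation error on $A_0$ is never reduced. We instead connect $f^*$ to them through a sequence of intermediate minimizers.

**Theorem 3.4.** *Strategy 1 is an $(\epsilon,\alpha,\delta)$-learner. It draws at most $12n_0/\alpha$ examples and queries at most $(4K+2)n_0$ labels.*

*Proof.* There are $2K+1$ batches, of total size at most $3n_02^K\le12n_0/\alpha$. This gives both counts.

Define

$$J_k(f)=\sum_{j<k}\hat R_{S'_j}(f;A_j)+R(f;D_k),$$

and let $h_k$ minimize $J_k$, with $h_0=f^*$. Each $J_k$ is the risk of a measure $Q_k$ of mass at most $K+1$. The measures $Q_k$ and $Q_{k+1}$ differ only over $A_k$, and both equal $P$ over $D_{k+1}$.

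*The rejected region halves.* We show inductively that $\mu(D_k)\le2^{-k}$. Given this, Lemma 3.2 applies to each batch of round $k$, conditionally on the past. Outside events of total probability $\delta$ over all rounds, the strategy does not stop early and

$$\sup_{\mathcal F}|L_k-J_k|\le\gamma2^{-k},\qquad\sup_{\mathcal F}|J_{k+1}-J_k|\le\gamma2^{-k},\tag{5}$$

where the second inequality is for $k<K$. Every $f\in G_k$ then has $J_k(f)-J_k(h_k)\le8\gamma2^{-k}$. By (2), $\int_{D_k}(f-h_k)^2d\mu\le8\gamma2^{-k}$. At each point of $D_{k+1}$ some member of $G_k$ differs from $h_k$ by more than $t/2$. Lemma 3.1 yields

$$\mu(D_{k+1})\le128\,s(t/2)\gamma2^{-k}/t^2\le2^{-k-1}.$$

*Consecutive minimizers are close.* Let $k<K$. Summing (5) shows that $J_k$, $J_{k+1}$ and $L_K$ are all uniformly within $3\gamma2^{-k}$ of $L_k$. Hence their minimizers $h_k,h_{k+1},\hat f$ belong to $G_k$, and

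$$|h_k-h_{k+1}|\le t,\qquad|\hat f-h_k|\le t\qquad\text{on }A_k.\tag{6}$$

Let $B_k=\{x\in D_{k+1}:|h_k(x)-h_{k+1}(x)|>\epsilon_1\}$. Lemma 3.3 gives $\mu(B_k)\le6(K+1)\alpha_1/t$. By (3), $t\ge\epsilon_1\sqrt{\alpha_1}/3$, so

$$\sum_{k<K}\mu(B_k)\le36K^2\sqrt{\alpha_1}/\epsilon_1=\alpha/2.$$

*Conclusion.* The set $D_K\cup\bigcup_kB_k$ has mass at most $\alpha$. Any $x$ outside it lies in some $A_k$, and in $D_{j+1}\setminus B_j$ for every $j<k$. By (6),

$$|\hat f(x)-f^*(x)|\le t+\sum_{j<k}|h_{j+1}(x)-h_j(x)|\le t+K\epsilon_1\le\epsilon.\qquad\square$$

The sets $B_k$ are unknown, so Theorem 3.4 does not yet say where to reject. Unlabeled data suffice to decide this. Set

$$\epsilon_0=\frac{\epsilon}{4\sqrt{\bar s(\epsilon)}},\qquad\ell=\lceil\log_2(2/\delta)\rceil,\qquad N=\left\lceil\frac{96\,\bar s(\epsilon)\,\ell}{\epsilon^2\alpha}\right\rceil.$$

---

**Strategy 2** Constructing the selection function

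**Input:** $\mathcal F,\epsilon,\alpha,\delta$

**Output:** A selective regressor $(\hat f,g)$

1. Obtain $\hat f$ from Strategy 1 with parameters $(\epsilon_0,1/N,\delta/2)$.
2. Draw fresh unlabeled points $z_1,\dots,z_N$.
3. Set $V=\{f\in\mathcal F:\sum_i(|f(z_i)-\hat f(z_i)|-\epsilon_0)_+^2\le4\ell\}$.
4. Set $g(x)=1$ if and only if $|f(x)-\hat f(x)|\le\epsilon$ for all $f\in V$.

---

**Theorem 3.5.** *Strategy 2 is an $(\epsilon,\alpha,\delta)$-tracker.*

*Proof.* With probability at least $1-\delta/2$, the set $\{|\hat f-f^*|>\epsilon_0\}$ has mass at most $1/N$. The probability that it then contains more than $\ell$ of the $z_i$ is at most $1/(\ell+1)!\le\delta/2$. If it contains at most $\ell$, every risk minimizer belongs to $V$. This proves pointwise optimality.

For coverage, fix $\hat f$ and draw a test point $z_{N+1}$. Let $I$ consist of the indices $i\le N+1$ for which $z_i$ is rejected by the rule built from the other $N$ points. Each $i\in I$ has a witness $f_i\in\mathcal F$ with $|f_i(z_i)-\hat f(z_i)|>\epsilon$ and

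$$\sum_{j\in I}(f_i-\hat f)^2(z_j)\le4+8\ell+2\epsilon_0^2|I|.$$

Apply Lemma 3.1 to the counting measure of $(z_i)_{i\in I}$. It gives $|I|\le48s(\epsilon)\ell/\epsilon^2+|I|/2$, and so $|I|\le\alpha N$. By exchangeability, the test point is rejected with probability $\mathbf E|I|/(N+1)\le\alpha$. $\square$

**Remark 3.1.** As in [1, Section 4], each disagreement test takes two constrained optimizations. One maximizes and minimizes $f(x)$ over $G_k$ or $V$. These are convex programs in finitely many function values.

## 4 A characterization of exponential savings

We now drop the assumption that $s$ is finite. Fix $\mu$, and let $P_u$ be the source whose labels are $\pm2$ with conditional mean $u$. Let $T_u$ be the law of the transcript of an algorithm with label budget $q$. The inputs carry no information about $u$. Coupling the queried labels gives

$$\mathrm{TV}(T_u,T_{u'})\le q\|u-u'\|_\infty/4.\tag{7}$$

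Suppose also that $|u'|\le1$ wherever $u\ne u'$. The chain rule and the $\chi^2$ bound for Bernoulli variables give

$$\mathrm{KL}(T_u\|T_{u'})\le\frac13\sum_xq_u(x)(u(x)-u'(x))^2,\tag{8}$$

where $q_u(x)$ is the expected number of queries at $x$ under $P_u$.

**Lemma 4.1.** *If $\mu\{|\Pi_\mu u-\Pi_\mu u'|>2\epsilon\}>2\alpha$ and $\|u-u'\|_\infty\le\rho$, then $\Lambda(\epsilon,\alpha)\ge3/\rho$. If also $|u'|\le1$ wherever $u\ne u'$, then $\Lambda(\epsilon,\alpha)\ge3/\rho^2$. In particular, $\Lambda(\epsilon,\alpha)\ge3\kappa(2\epsilon,2\alpha)$.*

*Proof.* No output succeeds for both sources, so $\mathrm{TV}(T_u,T_{u'})\ge0.8$. Apply (7), or (8) with Pinsker's inequality. $\square$

**Lemma 4.2.** *Let $1\le n\le s(3\epsilon)$. Every $(\epsilon,\frac1{2n},\frac1{10})$-learner, and every $(\epsilon,\frac1{10},\frac1{10})$-tracker, has label budget $q\ge n/(25\epsilon^2)$.*

*Proof.* Take a $3\epsilon$-star of size $n$ and write $\Delta_i=f_i-f_0$. By convexity we may shrink each $\Delta_i$ until $|\Delta_i(x_i)|=3\epsilon$. Then $\sum_{i,j}\Delta_i(x_j)^2\le18n\epsilon^2$. Hence the set $I$ of indices $j$ with $\sum_i\Delta_i(x_j)^2\le36\epsilon^2$ has size at least $n/2$. Let $\mu$ be the law of $x_j$ for uniform $j\in I$. By (8),

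$$\frac1{|I|}\sum_{i\in I}\mathrm{KL}(T_{f_0}\|T_{f_i})\le24\epsilon^2q/n.$$

Let $E_i$ be the event that $x_i$ is accepted and $|\hat f(x_i)-f_0(x_i)|\le\epsilon$. A learner is regarded as accepting every point. When it succeeds, it is accurate on the whole support, whose points have mass at least $1/n$.

For either kind of algorithm, the average probability of $E_i$ under $T_{f_0}$ is at least $0.8$, while $T_{f_i}(E_i)\le0.1$. By Pinsker's and Jensen's inequalities, the average divergence is at least $2(0.7)^2=0.98$. $\square$

Lemma 4.2 and Theorem 3.5 show that trackers with finite label budgets exist for all parameters exactly when $s$ is finite at every scale. The following theorem, our main result, identifies when tracking is exponentially cheap.

**Theorem 4.3.** *For every closed convex class $\mathcal F\subseteq[-1,1]^{\mathcal X}$, the following are equivalent.*

1. *The label complexity $\Lambda(\epsilon,\alpha)$ is polynomial in $1/\epsilon$ and $\log(2/\alpha)$.*
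2. *Both $s(\epsilon)$ and $\kappa(\epsilon,\alpha)$ are polynomial in $1/\epsilon$ and $\log(2/\alpha)$.*
3. *For some polynomial quantity $L$, there are $(\epsilon,\alpha,\delta)$-trackers that draw at most $L/\alpha$ examples and query at most $L$ labels.*

*When these conditions hold, Strategy 2 is such a tracker.*

*Proof.* Assume condition 1. Lemma 4.1 shows that $\kappa$ is polynomial. If there is a $3\epsilon$-star of size $n$, Lemma 4.2 gives $n\le C(\log(4n)/\epsilon)^C$. Since $(\log4n)^C=O(\sqrt n)$, we get $n=O(\epsilon^{-2C})$. Thus condition 2 holds.

Assume condition 2. In (4), the quantities $K$, $1/\epsilon_1$ and $\log(1/\alpha_1)$ are polynomial. So, in turn, are $1/t$, $1/\gamma$ and $n_0$. In Strategy 2, $1/\epsilon_0$, $\alpha N$ and $\log N$ are polynomial. Theorems 3.4 and 3.5 now give condition 3.

Finally, by Markov's inequality an $(\epsilon,\alpha/20,1/20)$-tracker is an $(\epsilon,\alpha,1/10)$-learner. Hence condition 3 implies condition 1. $\square$

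Running the tracker on a fully labeled sample gives a result in the passive model of [1].

**Corollary 4.4.** *Under the conditions of Theorem 4.3, $m$ labeled examples suffice for $\epsilon$-pointwise optimality with confidence $1-\delta$ and expected rejected mass at most $\mathrm{poly}(1/\epsilon,\log(2m/\delta))/m$, for every source.*

## 5 A dichotomy for shape constraints

Let $\Gamma$ be a set of finite real vectors with no zero entries. A *$\Gamma$-class* is the set of all $f:\mathcal X\to[-1,1]$ that satisfy a given consistent system of inequalities. Each inequality either bounds a single value, or has the form $\sum_ia_if(x_i)\le b$ with $a\in\Gamma$. The constants $b$ and the points are arbitrary, and points may repeat.

We call $\Gamma$ *unit* if each of its vectors has at most two entries, of equal absolute value. Monotonicity on a partial order and Lipschitz continuity on a metric space are unit constraints.

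The first lemma uses a classical truncation argument. Its isotonic case is well known [17].

**Lemma 5.1.** *If $\Gamma$ is unit, every $\Gamma$-class has $\kappa(\epsilon,\alpha)\le1/\epsilon$.*

*Proof.* Let $h=\Pi_\mu u$, $h'=\Pi_\mu u'$, $\Delta=h'-h$ and $\rho=\|u-u'\|_\infty$. Define $\zeta=\mathrm{sign}(\Delta)(|\Delta|-\rho)_+$.

Soft thresholding is odd, nondecreasing and 1-Lipschitz. Therefore the left side of each defining inequality, evaluated at $\zeta$, is a multiple in $[0,1]$ of its value at $\Delta$. It follows that $h+\zeta$ and $h'-\zeta$ belong to $\mathcal F$. Adding the two resulting instances of (1) gives

$$\int(\zeta^2+\rho|\zeta|)\,d\mu=\int\Delta\zeta\,d\mu\le\int(u'-u)\zeta\,d\mu\le\rho\int|\zeta|\,d\mu.$$

Thus $|\Delta|\le\rho$ on the support of $\mu$. $\square$

**Theorem 5.2.** *If $\Gamma$ is unit, every $\Gamma$-class with polynomial star number satisfies the conditions of Theorem 4.3. Otherwise, for every $p\ge1$ there are a $\Gamma$-class with polynomial star number and constants $\epsilon,c>0$ such that, for all small $\alpha$,*

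- *$\Lambda(\epsilon,\alpha)\ge c/\alpha$, and*
- *every passive $(\epsilon,\alpha,1/10)$-learner needs at least $c/\alpha^p$ examples.*

*Proof.* The unit case follows from Lemma 5.1. Suppose that $\Gamma$ is not unit.

*The class.* Some vector in $\Gamma$ has two entries of different absolute values, or has at least three entries of equal absolute value. In the latter case, use the same point in two positions of the same sign. Fill unwanted positions with a point whose value is fixed at zero. Either way we can impose

$$\sigma\lambda f(v)+\tau f(x)\le0,\tag{9}$$

for some fixed $\lambda>1$ and signs $\sigma,\tau$.

Let level $j\ge0$ consist of a point $v_j$ and a set $Z_j$ of $\lceil\lambda^{4pj}\rceil$ further points. For each $x$ in level $j$, impose (9) with $v=v_{j+1}$, together with

$$|f(x)|\le\omega\lambda^{-j},\qquad\omega\triangleq(1-\lambda^{-1/2})/2.$$

An $\epsilon$-star uses each point at most twice, and only levels with $2\omega\lambda^{-j}\ge\epsilon$. Hence $s(\epsilon)=O(\epsilon^{-4p})$.

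The class contains two functions $f^+=-f^-$ that have absolute value $\omega\lambda^{-j}$ on level $j$ and make every inequality (9) tight. Fix a large $K$, put $v=v_{K+1}$ and $W=\lambda^{2K+2}$, and name the functions so that $\sigma f^+(v)>0$. They differ by $2\omega$ at $v_0$. We take $\epsilon=\omega/2$.

Marginals will be given by unnormalized weights, which are zero unless specified. To verify (1), it suffices to write the residual as a nonnegative combination of the coefficient vectors of tight inequalities.

*A chain that amplifies.* For $0\le j\le K$, give $v_j$ the weight $w_j=\lambda^{3j/2}$ and the mean label

$$u_j=\frac{\tau w_j+\sigma\lambda w_{j-1}}{2w_j}\in[-1,1],\qquad w_{-1}=0.$$

For $f=f^\pm$, define multipliers $\pi_j=\pi_j^\pm$ for the inequalities between $v_{j+1}$ and $v_j$ by

$$w_j(u_j-f(v_j))=\tau\pi_j+\sigma\lambda\pi_{j-1},\qquad\pi_{-1}=0.$$

The deviations $e_j=\pi_j-w_j/2$ satisfy $|e_j|\le\lambda|e_{j-1}|+\omega\lambda^{j/2}$. Hence $|e_j|\le\omega\lambda^j\sum_{i\ge0}\lambda^{-i/2}=\lambda^j/2$. Consequently

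$$0\le\pi_j^\pm\le w_j,\qquad|\pi_K^+-\pi_K^-|\le\lambda^K.$$

These multipliers account for the residual at $v_0,\dots,v_K$, and contribute $\sigma\lambda\pi_K^\pm$ at $v$.

*The active bound.* Give $v$ the weight $W$ and one of the mean labels

$$u^\pm=f^\pm(v)+\sigma\lambda\pi_K^\pm/W.$$

Then $f^\pm$ is a risk minimizer. For large $K$ both labels lie in $[-1,1]$, and they differ by at most $2/\sqrt W$. The normalized mass of $v_0$ is $\Theta(1/W)$. Lemma 4.1 gives $\Lambda(\epsilon,\alpha)\ge3W/4$ whenever $\alpha$ is less than half this mass. Taking the largest such $K$ proves the first bound.

*The passive bound.* Instead, give $v$ the weight $\lambda W/9$ and the label $2\sigma$. Its residual, multiplied by $\sigma$, lies in $[\lambda W/9,\lambda W/3]$. Give each of the $N=|Z_K|$ points of $Z_K$ the weight $W/N$. We label these points in two ways.

In the first, every example receives a fresh fair label $\pm2$. We claim that $f^+$ is optimal. The residual at each $z\in Z_K$ is matched by a multiplier $\omega\lambda^{-K}W/N$ on (9). The total contribution at $v$ is $\sigma\lambda(\pi_K^++\omega\lambda^{-K}W)=o(W)$. The remaining residual at $v$ has sign $\sigma$, and is matched by the tight upper bound on $\sigma f(v)$.

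In the second, each $z\in Z_K$ receives a permanent fair label $\pm2$. With probability at least $1-e^{-N/18}$, at least $N/3$ of these labels equal $2\tau$. Suppose so. Modify $f^-$ at the other points of $Z_K$ by setting $\tau f(z)=-\omega\lambda^{-K}$. This is feasible, and the tight bounds at those points match their residuals. At a point labeled $2\tau$, use the multiplier $(2-\omega\lambda^{-K})W/N\ge W/N$ on (9). The total contribution at $v$, multiplied by $\sigma$, is at least $\lambda W/3$. The remaining residual there is matched by the tight lower bound on $\sigma f(v)$. So the modified $f^-$ is optimal.

Samples of size $m$ from the two experiments can be coupled to agree unless a point of $Z_K$ repeats, which has probability at most $m^2/(2N)$. (This birthday argument is familiar from distribution-free inference [18].) If $\alpha<\mu(v_0)$, a learner must distinguish the experiments by its value at $v_0$. Hence

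$$m^2/(2N)\ge0.8-e^{-N/18},$$

and $m\ge\sqrt N\ge\lambda^{2pK}$ for large $K$. Since $\mu(v_0)=\Theta(\lambda^{-2K})$, the second bound follows. $\square$

**Corollary 5.3.** *The conditions of Theorem 4.3 hold for monotone functions on a totally ordered set, and for 1-Lipschitz functions on a bounded subset of $\mathbb R^d$, for every fixed $d$.*

*Proof.* It suffices to bound $s$. In the Lipschitz case, $f_i-f_0$ varies by at most $\epsilon/2$ on a set of diameter $\epsilon/4$. Such a set contains at most five points of an $\epsilon$-star, so $s(\epsilon)=O(\epsilon^{-d})$.

In the nondecreasing case, group the indices by the sign of $f_i(x_i)-f_0(x_i)$, and by the interval of length $\epsilon/2$ containing $f_0(x_i)$. Let $i$ be the leftmost index of a positive group, or the rightmost index of a negative one. Then $|f_i-f_0|\ge\epsilon/2$ on the whole group, which therefore has at most five members. Thus $s(\epsilon)=O(1/\epsilon)$. $\square$

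**Remark 5.1.** No choice of risk bound in the strategy of [1] gives the resulting rejection rate. Consider 1-Lipschitz functions on $[0,3]^d$ with $d\ge2$, fair labels $\pm2$, and $r=cm^{-1/d}$ for a small $c$. Put mass $r/20$ on the corner $(3,\dots,3)$, and spread the rest over a fine grid in $[0,1]^d$. Then $f^*=0$ on the support.

With probability at least $1/2$, at least half the sample points have no other sample point within $2r$, and the corner has frequency at most $r/10$. Signed cones of height $r$ at the isolated points lower the empirical risk by at least $r$. A low-error set containing $f^*$ must then have slack at least $r$. The value at the corner is unconstrained by the grid, and changing it costs at most $0.9r$. So the corner is rejected for every $\epsilon<1$, and the expected rejected mass is $\Omega(m^{-1/d})$.

The rate of Corollary 4.4 is optimal here up to logarithms. A corner of mass $1/(2m)$ is unseen with probability at least $1/2$, and its optimal value could then be either $1$ or $-1$.

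Ill conditioning also occurs in familiar classes, including subclasses of the Lipschitz functions.

**Proposition 5.4.** *For each of the following classes of functions $[0,1]\to[-1,1]$, we have $\Lambda(1/10,\alpha)=\Omega(1/\alpha)$: (a) the maps $x\mapsto\beta x$; (b) concave functions; (c) functions with a 1-Lipschitz derivative; (d) the Sobolev ball $\int_0^1(f')^2\le1$.*

*Proof.* Let $\rho\le1/100$ be a positive rational. In (a)–(c) set $A=\{0,\rho\}$ and $f=0$. In (d) set $A=\{0,\rho^2\}$ and $f(x)=\min\{x/\rho,\rho\}$. Put mass $10^{-6}\rho^2$ on the point $1$, and the rest uniformly on $A$. Let $u=f$ and $u'(x)=x$ on $A$, with $u=u'=2$ elsewhere. Then $\|u-u'\|_\infty\le\rho$ and $(\Pi_\mu u')(1)=1$.

Comparing the risk of $h=\Pi_\mu u$ with that of $f$ shows that $|h-f|\le\rho/100$ on $A$. In (a)–(c) the slope of $h$ across $A$ is therefore at most $0.02$, which forces $h(1)\le0.53$. In (d), $h$ spends at least $0.98^2$ of its energy on $[0,\rho^2]$, so $h(1)\le0.22$ by Cauchy–Schwarz. Lemma 4.1 gives $\Lambda(1/10,10^{-7}\rho^2)\ge3/\rho^2$. $\square$

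## 6 Active linear regression

The converse of Corollary 4.4 fails. The next result, together with Proposition 5.4(a), gives a class with a fast rejection rate for which queries save at most a constant factor at accuracy $1/10$.

**Proposition 6.1.** *The class $\{x\mapsto\beta x:|\beta|\le1\}$ on $[0,1]$ has a passive $(\epsilon,\alpha,\delta)$-tracker using $O(\log(2/\delta)/(\epsilon^2\alpha))$ examples.*

*Proof.* Let $\hat\beta$ be the empirical minimizer, $\ell=\log(4/\delta)$ and $U=\sum_{i\le m}x_i^2$. Write $\zeta_i=x_i(y_i-\beta^*x_i)$. Adding the empirical and true versions of (1) gives

$$U|\hat\beta-\beta^*|\le\Big|\sum_i(\zeta_i-\mathbf E\zeta_i)\Big|.$$

By Bernstein's inequality, with probability at least $1-\delta$ we have $\mathbf EU\le2U+C\ell$, and the right side is at most $C(\sqrt{U\ell}+\ell)$. Since also $|\hat\beta-\beta^*|\le2$, we get $U(\hat\beta-\beta^*)^2\le C\ell$.

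With this constant, accept $x$ when $C\ell x^2\le\epsilon^2U$. This rule is $\epsilon$-pointwise optimal. Among any $m+1$ inputs, at most $1+C\ell/\epsilon^2$ are rejected by the rule built from the others. Exchangeability completes the proof. $\square$

Although the worst marginal allows no savings, one can nearly match the conditioning of each individual problem. Suppose that $\mu$ is known, as it is for a finite pool. Let $\mathcal F$ be a closed convex subset of a $d$-dimensional subspace of $L_2(\mu)$. Here we also allow the whole subspace.

By Lewis's theorem [19], the subspace has a basis $\phi=(\phi_1,\dots,\phi_d)$ with

$$\mathbf E_\mu\left[\phi\phi^T/\|\phi\|\right]=I.$$

Write $\psi=\phi/\|\phi\|$, with $\psi=0$ where $\phi=0$. Then $\nu=\|\phi\|\mu/d$ is a probability distribution, and $d\,\mathbf E_\nu\psi\psi^T=I$. This is the $\ell_1$ Lewis weight distribution, used for active $\ell_1$ regression in [20, 21].

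Draw $q$ inputs from $\nu$ and query their labels. Set $\hat b=\frac dq\sum_iy_i\psi(x_i)$, and let $\hat f$ minimize $\mathbf E_\mu f^2-2\beta^T\hat b$ over $f=\beta^T\phi\in\mathcal F$.

**Theorem 6.2.** *Let $\eta(x)=\mathbf E[y\mid x]$, $t\in(0,1]$ and $q\ge11dt^{-2}\ln(8d^2/(t\delta))$. With probability at least $1-\delta$, $\hat f=\Pi_\mu(\eta+\xi)$ for some $\xi$ with $\|\xi\|_\infty\le2t$. If $\mathcal F$ is the whole subspace and $\Sigma=\mathbf E_\mu\phi\phi^T$, then on this event every $x$ in the support satisfies*

$$|\hat f(x)-f^*(x)|\le2t\,\mathcal L(x),\qquad\mathcal L(x)\triangleq\mathbf E_{z\sim\mu}\left|\phi(x)^T\Sigma^{-1}\phi(z)\right|.$$

*Proof.* Let $e=\hat b-\mathbf E_\mu[\eta\phi]$. It suffices to find $\xi$ with $\|\xi\|_\infty\le2t$ and $\mathbf E_\mu[\xi\phi]=e$.

For fixed $x$, $\langle e,\psi(x)\rangle$ is an average of independent centered variables, bounded by $4d$ and of variance at most $4d$. By Bernstein's inequality it exceeds $t$ in absolute value with probability at most $2\exp(-qt^2/(11d))$. Let $\xi_0$ be its truncation to $[-t,t]$, and set

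$$e'=e-\mathbf E_\mu[\xi_0\phi]=d\,\mathbf E_\nu\left[(\langle e,\psi\rangle-\xi_0)\psi\right].$$

Then $\mathbf E\|e'\|\le8d^2\exp(-qt^2/(11d))\le t\delta$, so $\|e'\|\le t$ with probability at least $1-\delta$. Take $\xi=\xi_0+\langle e',\psi\rangle$. For the whole subspace, $\hat f-f^*=\phi^T\Sigma^{-1}\mathbf E_\mu[\xi\phi]$, which gives the last claim. $\square$

By Cauchy–Schwarz, the Lebesgue function $\mathcal L(x)$ is at most $(\phi(x)^T\Sigma^{-1}\phi(x))^{1/2}$, the population version of the score in [1, Theorem 5.3]. It cannot be replaced by anything essentially smaller. The two regression functions

$$z\mapsto\pm\frac{1}{2\sqrt q}\,\mathrm{sign}\left(\phi(x)^T\Sigma^{-1}\phi(z)\right)$$

have divergence at most $1/3$ by (8), and their optimal values at $x$ differ by $\mathcal L(x)/\sqrt q$. Every algorithm with $q$ labels therefore errs at $x$ by at least $\mathcal L(x)/(2\sqrt q)$, with probability at least $1/4$, on one of them. Thus one querying distribution is minimax optimal up to $\tilde O(\sqrt d)$ at all points simultaneously, for every marginal.

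## 7 Concluding remarks

Rejected points are the right ones to query whenever exponential savings in pointwise regression are possible. Small disagreement alone does not make them possible. The best regressor must also be insensitive to uniformly small label changes under every marginal. This holds for monotone and Lipschitz regression, and fails for linear, concave and Sobolev regression.

Two questions remain open. Our general upper and lower bounds match only at the level of polynomial growth, and we have not optimized the exponents in (4). Also, Corollary 4.4 and Proposition 6.1 obtain fast passive rejection for different reasons, good conditioning and low dimension. We do not know a single condition that characterizes fast passive rejection class by class.
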